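# Exact Minimax Errors of Splitting Schemes with a Prescribed Order of Evaluation for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study complementarity problems on a closed convex cone of a Hilbert space whose operator is a sum of $m$ mappings. Each mapping is a known multiple of the identity plus a Lipschitz mapping, some may be known to be gradients, and the constants guarantee that the sum is strongly monotone. For every prescribed order of evaluating the mappings, and every cone of sufficiently large dimension, we determine the minimax error of deterministic schemes exactly. It is given by a convex program with at most two variables per evaluation. An explicit algorithm with one projection per evaluation comes arbitrarily close to it.

Two consequences follow. For mappings with equal constants and no gradient structure, the cyclic order has the best asymptotic rate among prescribed orders. With condition number $\kappa$, it needs $O(\kappa+m\sqrt\kappa)$ evaluations per digit, whereas evaluating the whole sum needs order $m\kappa$. For a gradient plus a Lipschitz mapping, we find the sharp trade-off between the two evaluation counts as the condition number of the gradient tends to infinity.

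**Mathematics Subject Classification:** 47J20, 47J25, 90C33, 90C60

**Keywords:** Nonlinear complementarity problem, change of variables, splitting scheme, minimax error, stability

## 1 Introduction and Preliminaries

Complementarity problems are often solved by passing to a fixed point equation. Following the change of variables of van Bokhoven [16], Liu and Kang [11] treated the operator $N(Tu,Au)$ in this way and proved convergence and stability of a three-step scheme. In their main case, $N(Tu,\cdot)$ supplies a strong monotonicity constant $h$ and $A$ contributes a Lipschitz constant $B<h$. Their hypotheses distinguish $T$ from $A$, but their algorithm always evaluates the two at the same point. This raises two questions. What is gained by evaluating them separately, and what is the best possible scheme?

For a single mapping, exact answers are known. Picard iteration is optimal for contractions in large dimension [13], and Park and Ryu [14] settled the corresponding question for the residual. Taylor and Drori [15], [4] found the exactly optimal method for smooth strongly convex functions. Jang, Das Gupta and Ryu [7] obtained an exact result for function values with one smooth and one proximal term.

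For several mappings with separate counts, the results known to us are optimal up to constant or logarithmic factors. See [9], [8], [18] for sliding methods and [17] for finite sums of gradients. The cyclic incremental method of [12] needs a number of sweeps proportional to the condition number. Random orders can be much faster [3].

In this paper we answer both questions exactly for additive coupling, any number of mappings and any prescribed order. We claim nothing new for $m=1$. The use of semidefinite duality comes from performance estimation [5], and the hard gradients below are modelled on [4]. The idea of imposing one condition at each time, and the interpolation in Lemma 1.6, come from nest algebras [1], [10].

Let $H$ be a real Hilbert space, $K$ a nonempty closed convex cone, $K^*$ its dual cone and $P_K$ the projection onto $K$. For $F=F_1+\dots+F_m$, the problem is to find $u$ with

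$$u\in K,\qquad Fu\in K^*,\qquad \langle Fu,u\rangle=0. \tag{1.1}$$

We assume that there are constants $a_j<b_j$ with $\sum_j a_j>0$ such that each

$$C_j=\frac{(a_j+b_j)I-2F_j}{b_j-a_j}:H\to H$$

is nonexpansive. For $j$ in a given set $\mathcal P$, we also assume that $F_j$, and hence $C_j$, is a gradient. This covers the following mappings:

- a $B$-Lipschitz mapping, with $(a_j,b_j)=(-B,B)$;
- a mapping for which $F_j-a_jI$ is $(b_j-a_j)^{-1}$-cocoercive;
- the gradient of an $a_j$-strongly convex, $b_j$-smooth function.

Put $\theta_j=(b_j-a_j)/\sum_l(a_l+b_l)$ and $\theta=\sum_j\theta_j<1$. Then $\sum_j\theta_jC_j=I-2F/\sum_l(a_l+b_l)$. Hence (1.1) is equivalent to

$$u=P_K(z),\qquad z=\sum_j\theta_jC_ju, \tag{1.2}$$

and it has a unique solution $u^*$.

**Definition 1.1.** An *order* is a sequence $\pi=(i_1,\dots,i_n)$ in $\{1,\dots,m\}$. A *scheme* for $\pi$ is given $u_0\in K$. At step $k$ it chooses $x_k\in H$ as an arbitrary function of $u_0$ and the earlier answers, and receives $C_{i_k}x_k$. It then returns a point $\bar u$. It may use $K$ and all the constants without restriction. The *minimax error* is

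$$e(\pi)=\inf_{\text{schemes}}\ \sup_{C_1,\dots,C_m,\ u_0\ne u^*}\frac{\|\bar u-u^*\|}{\|u_0-u^*\|}.$$

For $c\in[0,\infty)^m$ and $(u,w)\in\mathbb R\times\mathbb R^m$, write $|c|=\sum_jc_j$ and

$$\nu=\sum_j\theta_jw_j-u,\qquad Q_c=u^2+\sum_jc_j(w_j^2-u^2),$$

$$\Lambda(c)=\Big(\sum_j\theta_j^2/c_j\Big)^{-1},\qquad \Omega(c)=1-|c|+\Lambda(c).$$

Here $\Lambda(c)=0$ if some $c_j=0$. By the Cauchy–Schwarz inequality,

$$Q_c-2\Lambda(c)u\nu\ge\Omega(c)u^2. \tag{1.3}$$

Moreover, $\Omega(c)$ is the minimum of $Q_c$ on $\{u=1,\ \nu=0\}$, and it is attained at a point with all $w_j\ge0$. That point is $w_j=\theta_j\Lambda(c)/c_j$ when all $c_j>0$.

**Definition 1.2.** Given numbers $\alpha_k,\beta_k\ge0$ for $1\le k\le n$, put $c^k_j=\sum_{l\le k,\ i_l=j}\alpha_l$ and

$$R_k=\frac{\big(\alpha_ku+\frac12\beta_k(u-w_{i_k})\big)^2}{\alpha_k+\beta_k},$$

with $R_k=0$ if $\alpha_k=\beta_k=0$. These weights are *admissible* for $\pi$ if, for every $k$,

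$$\beta_k\le c^{k-1}_{i_k},\qquad \beta_k=0\ \text{ if } i_k\notin\mathcal P,\qquad R_k\le Q_{c^{k-1}}\ \text{ on }\{\nu=0\}. \tag{1.4}$$

They are *strict* if also $\Omega(c^k)>0$ for all $k\le n$. Let $\Omega^*(\pi)$ be the supremum of $\Omega(c^n)$ over admissible weights.

This is a convex program, since $R_k$ is convex in the weights, $Q_c$ is affine in $c$ and $\Omega$ is concave. When $\beta_k=0$, the last condition in (1.4) reads

$$\alpha_k\le\Omega(c^{k-1}),\qquad\text{that is,}\qquad |c^k|\le1+\Lambda(c^{k-1}). \tag{1.5}$$

Admissible weights satisfy $\Omega(c^k)\ge0$ for $k<n$. If $\Omega(c^n)\ge0$ as well, multiplying them by $t\in(0,1)$ gives strict weights, because $Q_{tc}=tQ_c+(1-t)u^2$. As $\Omega^*(\pi)\ge1$, it is also the supremum over strict weights.

**Lemma 1.3.** *Given admissible weights, one can choose the $\beta_k$ anew, keeping admissibility, and find numbers $\lambda_k$ such that*

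$$\Lambda(c^{k-1})\le\lambda_k\le\Lambda(c^k),\qquad R_k\le Q_{c^{k-1}}-2\lambda_ku\nu\ \text{ on }\mathbb R^{1+m}. \tag{1.6}$$

*Moreover, $\lambda_k=0$ whenever $\Lambda(c^{k-1})=0$.*

*Proof.* Write $c=c^{k-1}$, $i=i_k$ and $\alpha=\alpha_k$. If $\alpha\le\Omega(c)$, take $\beta_k=0$ and $\lambda_k=\Lambda(c)$, and use (1.3).

Otherwise $i\in\mathcal P$, $c_i>0$ and $\alpha>0$. For $\beta\in[0,c_i]$, let $\phi(\beta)$ be the minimum of $Q_c-R_k$ on $\{u=1,\ \nu=0\}$. This quadratic is convex in $w$, and its coefficient of $w_i^2$ is at least $3c_i/4$. So the minimizing $w_i$ is unique, and $\phi$ is differentiable.

Let $\beta$ maximize $\phi$. Since $\phi(0)<0\le\phi(\beta)$, we have $\beta>0$ and $\phi'(\beta)\ge0$. Let $w$ be a minimizer, and put

$$a=2\alpha+\beta,\qquad y=\frac{a-\beta w_i}{a+\beta}.$$

Differentiation gives

$$\phi'(\beta)=y(y+w_i-1)=\frac{(a-\beta w_i)(aw_i-\beta)}{(a+\beta)^2}.$$

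Hence $\beta/a\le w_i\le a/\beta$. It follows that $y\ge0$ and

$$2\alpha w_i-\beta y=\frac{a(aw_i-\beta)}{a+\beta}\ge0.$$

The Lagrange conditions at $w$ give a number $\lambda$ with $c_jw_j=\lambda\theta_j$ for $j\ne i$ and $c_iw_i+\beta y/2=\lambda\theta_i$. Thus $\tilde c_jw_j=\lambda\theta_j$ for all $j$, where $\tilde c$ agrees with $c$ except that $\tilde c_i\in[c_i,c_i+\alpha]$. Since $\sum_j\theta_jw_j=1$, we get $\lambda=\Lambda(\tilde c)$. This proves the bounds on $\lambda_k=\lambda$ and the last assertion.

At $u=1$, the function $Q_c-R_k-2\lambda u\nu$ is convex in $w$ and has the stationary value $\phi(\beta)\ge0$. Homogeneity and continuity give (1.6). $\square$

**Algorithm 1.4.** Take strict weights prepared as in Lemma 1.3, and put $\lambda_0=0$ and $\lambda_{n+1}=\Lambda(c^n)$. Start with $u_0\in H$, $v_0=0$ and $\xi_j=\eta_j=0$ for all $j$.

For $k=1,\dots,n+1$, write $c=c^{k-1}$ and $\Lambda=\Lambda(c)$. Put $\rho_k=\lambda_k/\Lambda$, or $\rho_k=1$ if $\Lambda=0$, and compute

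$$z_k=\frac{u_0+\sum_j(\lambda_k\theta_j\eta_j-c_j\xi_j)-(\rho_k-1)v_{k-1}}{\Omega(c)+(\rho_k-1)(\Lambda-\lambda_{k-1})},\qquad u_k=P_K(z_k), \tag{1.7}$$

$$v_k=v_{k-1}+(\lambda_k-\lambda_{k-1})u_k.$$

If $k=n+1$, return $u_{n+1}$. Otherwise let $i=i_k$ and evaluate $g_k=C_ix_k$ at

$$x_k=u_k+\frac{\beta_k}{2(\alpha_k+\beta_k)}\Big(\xi_i-u_k-\frac{\theta_i}{c_i}(\lambda_{k-1}u_k-v_{k-1})\Big), \tag{1.8}$$

where $x_k=u_k$ if $\beta_k=0$. With $r_k=x_k+g_k-\xi_i-\eta_i$, update

$$\xi_i\leftarrow\frac{c_i\xi_i+\alpha_kx_k+\frac12\beta_kr_k}{c_i+\alpha_k},\qquad \eta_i\leftarrow\frac{c_i\eta_i+\alpha_kg_k+\frac12\beta_kr_k}{c_i+\alpha_k}. \tag{1.9}$$

No update is made if $c_i+\alpha_k=0$.

The denominator in (1.7) is positive by (1.6) and strictness.

**Lemma 1.5.** *Let $C$ be a nonexpansive gradient and $u\in H$. Put*

$$s(x)=x-Cx-u+Cu,\qquad p(x)=x+Cx-u-Cu.$$

*There is a function $\Psi\ge0$ with $\Psi(u)=0$ such that $\Psi(x)-\Psi(y)\le\langle s(x),p(x)-p(y)\rangle$ for all $x,y$.*

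*Proof.* We have $s=\nabla f$ for a convex function $f$ with $f(u)=0$, and $s$ is $2$-Lipschitz. By [2, Theorem 18.15],

$$f(x)-f(y)\le\langle s(x),x-y\rangle-\tfrac14\|s(x)-s(y)\|^2.$$

Since $p(x)=2(x-u)-s(x)$, the required inequality follows for $\Psi=2f-\frac12\|s\|^2$. Taking $x=u$ shows that $\Psi\ge0$. $\square$

The last lemma builds hard problems. Let $E=E_1\oplus\dots\oplus E_{n+1}$ with each $E_k=\mathbb R^{m+1}$. Write $E_{<k}$ and $E_{\le k}$ for the partial sums, and let superscripts denote components. Given $w_1,\dots,w_m,y\in E$, put $u=\sum_j\theta_jw_j$. For $k\le n$ and $i=i_k$, define

$$S_k=\langle y^k,y^k-u^k+w_i^k\rangle\ \text{ if } i\in\mathcal P,\qquad S_k=0\ \text{ otherwise},$$

$$D_k=\langle y^k,2u^k-y^k\rangle+\sum_{l>k}\big(\|u^l\|^2-\|w_i^l\|^2\big)-\sum_{k<l\le n,\ i_l=i}S_l. \tag{1.10}$$

**Lemma 1.6.** *Suppose that all $S_k$ and $D_k$ are nonnegative. Then there are nonexpansive mappings $\tilde C_i:E\to E$, which are gradients for $i\in\mathcal P$, such that*

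$$\tilde C_iu=w_i\quad(1\le i\le m),\qquad \tilde C_{i_k}(E_{<k})\subset E_{\le k}\quad(1\le k\le n).$$

*Proof.* Fix $i$. If $i$ does not occur in $\pi$, take $\tilde C_i\equiv w_i$. Otherwise let $k_1<\dots<k_q$ be the steps at which it occurs, and put $k_{q+1}=n+2$.

*Case 1: $i\notin\mathcal P$.* Put $\sigma_j=\sum_{l\ge k_j}\|u^l\|^2$ and $\tau_j=\sum_{l>k_j}\|w_i^l\|^2$. Then $D_{k_j}\ge0$ gives $\tau_j\le\sigma_j$. Define partial isometries $X,Y:E\to L^2(0,\infty)$ by

$$X\Big(\sum_{k_j\le l<k_{j+1}}u^l\Big)=1_{(\sigma_{j+1},\sigma_j)},\qquad Y\Big(\sum_{k_j<l\le k_{j+1}}w_i^l\Big)=1_{(\tau_{j+1},\tau_j)}.$$

Each is zero on the orthogonal complement of the vectors shown. Let $\tilde C_ix=w_i-Y^*X(u-x)$.

If $x\in E_{<k_j}$, then $X(u-x)=1$ on $(0,\sigma_j)$, and hence on $(0,\tau_j)$. So $Y^*X(u-x)$ and $w_i$ have the same components beyond $k_j$, as required.

*Case 2: $i\in\mathcal P$.* Let $J=\{k_1,\dots,k_q\}$ and $g=u-w_i$. Put

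$$s_k=-y^k-\sum_{l>k}g^l,\qquad \ell_k(p)=\langle s_k,p\rangle-D_k,\qquad \varphi=\max\Big\{0,\max_{k\in J}\ell_k\Big\},$$

$$\tilde C_ix=w_i-(x-u)+\operatorname{prox}_\varphi\big(2(x-u)\big).$$

The mapping $2\operatorname{prox}_\varphi-I$ is a nonexpansive gradient [2], and hence so is $\tilde C_i$. Since $\varphi\ge0=\varphi(0)$, we have $\tilde C_iu=w_i$.

Let $k\in J$ and $x\in E_{<k}$. Put $\varphi_k=\max_{l\in J,\ l\le k}\ell_l$ and $p=\operatorname{prox}_{\varphi_k}(2(x-u))$. Then $2(x-u)-p$ is a convex combination of the $s_l$ with $l\in J$ and $l\le k$. Therefore, for some $t\in[0,1]$,

$$p^k=-2u^k+ty^k+(1-t)g^k,\qquad p^l=-u^l-w_i^l\quad(l>k).$$

Substituting in (1.10), we obtain

$$\ell_k(p)=(1-t)S_k+\sum_{j\in J,\ j>k}S_j,\qquad \ell_l(p)=\sum_{j\in J,\ j\ge l}S_j\quad(l\in J,\ l>k).$$

Thus $\varphi(p)=\varphi_k(p)$. As $\varphi\ge\varphi_k$, it follows that $p=\operatorname{prox}_\varphi(2(x-u))$. For $l>k$, the $l$th component of $\tilde C_ix$ is then $w_i^l+u^l+p^l=0$. $\square$

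## 2 Convergence, Optimality and Stability

We first bound the error of Algorithm 1.4, and then show that no scheme can improve on the best such bound.

**Theorem 2.1.** *Under the assumptions of Section 1, for any order, any strict weights and any $u_0\in H$, Algorithm 1.4 satisfies*

$$\Omega(c^n)\|u_{n+1}-u^*\|^2\le\|u_0-u^*\|^2. \tag{2.1}$$

*Proof.* Let $(u,w)$ range over $K\times H^m$. We extend $\nu$, $Q_c$ and $R_k$ to vectors by replacing products with inner products. Positive semidefinite forms remain nonnegative under this extension, so (1.3) and (1.6) still hold.

With $i=i_k$, put

$$\Gamma_k(u,w)=\alpha_k\big(\|x_k-u\|^2-\|g_k-w_i\|^2\big)+\beta_k\langle x_k-g_k-u+w_i,\ r_k\rangle.$$

Comparing quadratic and linear terms, we see from (1.9) that after step $k$,

$$\sum_{l\le k}\Gamma_l=\sum_jc^k_j\big(\|u-\xi_j\|^2-\|w_j-\eta_j\|^2\big)+\text{constant}. \tag{2.2}$$

*Step 1.* We show that $\sum_{l\le k}\Gamma_l(u^*,w^*)\ge0$, where $w_j^*=C_ju^*$. The terms with $i_l\notin\mathcal P$ are nonnegative by nonexpansivity.

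For $i\in\mathcal P$, apply Lemma 1.5 to $C_i$ and $u^*$. We claim that whenever $c_i^k>0$, there is a finitely supported probability measure $\mu$ with

$$\xi_i+\eta_i=\int(x+C_ix)\,d\mu,\qquad \sum_{l\le k,\ i_l=i}\Gamma_l(u^*,w^*)\ge c_i^k\int\Psi\,d\mu.$$

Suppose that this holds before a step $k$ with $i_k=i$, and recall that $\beta_k=0$ if $c_i^{k-1}=0$. Then

$$\begin{aligned}\Gamma_k(u^*,w^*)&=\alpha_k\langle s(x_k),p(x_k)\rangle+\beta_k\int\langle s(x_k),p(x_k)-p(x)\rangle\,d\mu(x)\\&\ge(\alpha_k+\beta_k)\Psi(x_k)-\beta_k\int\Psi\,d\mu.\end{aligned}$$

By (1.9), the claim holds after the step for the measure $\big((c_i^{k-1}-\beta_k)\mu+(\alpha_k+\beta_k)\delta_{x_k}\big)/c_i^k$. Since $\Psi\ge0$, Step 1 follows.

*Step 2.* We prove by induction that, on $K\times H^m$,

$$\mathcal E_k:=\sum_{l\le k}\Gamma_l-\|u-u_0\|^2+2\langle\nu,\lambda_ku-v_k\rangle\le0. \tag{2.3}$$

This is clear for $k=0$. Suppose that it holds for $k-1$, where $k\le n+1$. Let $c=c^{k-1}$, and let $\xi_j,\eta_j$ have their values before step $k$. Put

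$$\mathcal E'=\mathcal E_{k-1}+2(\lambda_k-\lambda_{k-1})\langle\nu,u-u_k\rangle,$$

$$d=\lambda_{k-1}u_k-v_{k-1}=\lambda_ku_k-v_k,\qquad \hat w_j=\eta_j+\theta_jd/c_j.$$

If $\Lambda(c)=0$, then $d=0$ and we take $\hat w_j=\eta_j$.

By (2.2), the $w$-gradient of $\mathcal E'$ vanishes at $(u_k,\hat w)$. Half of its $u$-gradient there equals

$$\sum_jc_j(u_k-\xi_j)-(u_k-u_0)+\lambda_k\Big(\sum_j\theta_j\eta_j-u_k\Big)+(\rho_k-1)d.$$

This is $z_k-u_k$ multiplied by the denominator of (1.7). Its inner product with $u-u_k$ is therefore nonpositive for $u\in K$. Also $\mathcal E'(u_k,\hat w)=\mathcal E_{k-1}(u_k,\hat w)\le0$. Expanding the quadratic $\mathcal E'$ about this point gives

$$\mathcal E'(u,w)\le-\big(Q_c-2\lambda_ku\nu\big)(u-u_k,\ w-\hat w), \tag{2.4}$$

where the quadratic form on the right is evaluated at $(u-u_k,w-\hat w)$.

Now let $k\le n$ and put $s=x_k-g_k-u+w_i$. By (1.8),

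$$\Gamma_k=2\Big\langle s,\ -\big(\alpha_k+\tfrac12\beta_k\big)(u-u_k)+\tfrac12\beta_k(w_i-\hat w_i)\Big\rangle-(\alpha_k+\beta_k)\|s\|^2.$$

Maximizing over $s$ gives $\Gamma_k\le R_k(u-u_k,w-\hat w)$. Since $\mathcal E_k=\mathcal E'+\Gamma_k$, inequality (2.3) follows from (2.4) and (1.6).

*Step 3.* For $k=n+1$, (2.4) and (1.3) give

$$\mathcal E'(u^*,w^*)\le-\Omega(c^n)\|u^*-u_{n+1}\|^2.$$

By (1.2), the value $\nu^*$ of $\nu$ at $(u^*,w^*)$ satisfies $\langle\nu^*,u^*-u_l\rangle\ge0$ for all $l\ge1$. The $\lambda_l$ are nondecreasing, so Step 1 gives

$$\mathcal E'(u^*,w^*)\ge-\|u^*-u_0\|^2+2\sum_{l=1}^{n+1}(\lambda_l-\lambda_{l-1})\langle\nu^*,u^*-u_l\rangle\ge-\|u^*-u_0\|^2.$$

This proves (2.1). $\square$

**Theorem 2.2.** *Under the assumptions of Section 1, let $\pi$ be an order of length $n$, and suppose that the linear span of $K$ has dimension at least $(m+2)(n+1)$. Then*

$$e(\pi)=\Omega^*(\pi)^{-1/2}.$$

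*Proof.* Theorem 2.1 gives $e(\pi)\le\Omega^*(\pi)^{-1/2}$. For the converse, let $M$ be the supremum of $\|u^{n+1}\|^2$ over all data $w_1,\dots,w_m,y\in E$ satisfying

$$\|u\|^2\le1,\qquad D_k\ge0\ \text{ for all }k,\qquad S_k\ge0\ \text{ whenever }i_k\in\mathcal P. \tag{2.5}$$

We show that $e(\pi)^2\ge M\ge1/\Omega^*(\pi)$.

*Step 1.* Fix data satisfying (2.5) with $u\ne0$, and take $\tilde C_i$ from Lemma 1.6. Let $H_0$ be spanned by $(m+2)(n+1)$ independent vectors of $K$. The cone $K\cap H_0$ has interior points in $H_0$, so it contains a closed unit ball of $H_0$. Let $u_0$ be the centre of this ball.

For a linear isometry $V:E\to H_0$, put

$$C_ix=u_0/\theta+V\tilde C_i\big(V^*(x-u_0)\big).$$

These mappings satisfy our assumptions, and the solution of (1.2) is $u^*=u_0+Vu\in K$.

Given a scheme, we define $V$ one block at a time. After $x_k$ has been chosen, take $VE_k$ orthogonal to $VE_{<k}$ and to $x_1-u_0,\dots,x_k-u_0$. Treat the returned point $\bar u$ as $x_{n+1}$. The dimension of $H_0$ permits all these choices.

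They ensure that $V^*(x_k-u_0)\in E_{<k}$. By Lemma 1.6, the $k$th answer depends only on the restriction of $V$ to $E_{\le k}$, so the construction is consistent. Finally $\bar u-u_0\perp VE_{n+1}$. Hence $\|\bar u-u^*\|\ge\|u^{n+1}\|$, while $0<\|u_0-u^*\|\le1$. This proves $e(\pi)^2\ge M$.

*Step 2.* The objective and the constraints (2.5) are linear in the Gram matrices of the families $(w_1^k,\dots,w_m^k,y^k)$. These are arbitrary positive semidefinite matrices of order $m+1$.

Take $y^k=u^k$ of norm $\epsilon^k$ and $w_j^k=u^k/\theta$. Then $S_k=\epsilon^{2k}/\theta$ for $i_k\in\mathcal P$, and $D_k=\epsilon^{2k}(1+O(\epsilon^2))$. For small $\epsilon$, all inequalities in (2.5) are strict. So $M>0$ and Slater's condition holds.

By Lagrange duality and homogeneity, there are $\alpha_k,\zeta_k\ge0$ such that, for all data,

$$M^{-1}\|u^{n+1}\|^2+\sum_k(\alpha_kD_k+\zeta_kS_k)\le\|u\|^2. \tag{2.6}$$

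Define $c^k$ from these $\alpha_k$. Put $\beta_k=c^{k-1}_{i_k}-\zeta_k$ if $i_k\in\mathcal P$, and $\beta_k=0$ otherwise. Apply (2.6) to data lying on one line in $E_k$, where $k\le n$. For all real $(u,w,y)$ with $\nu=0$, we get

$$\alpha_ky(2u-y)-\beta_ky(y-u+w_{i_k})\le Q_{c^{k-1}}(u,w). \tag{2.7}$$

If $\beta_k\ge0$, maximizing over $y$ gives (1.4).

If $\beta_k<0$, take $u=y=1$ and let $w$ be a nonnegative minimizer of $Q_{c^{k-1}}$ on $\{u=1,\ \nu=0\}$. Then (2.7) gives $\alpha_k\le\Omega(c^{k-1})$, so (1.4) holds after $\beta_k$ is replaced by $0$.

We have thus obtained admissible weights. Applying (2.6) to data in $E_{n+1}$ gives $M^{-1}\le\Omega(c^n)\le\Omega^*(\pi)$. $\square$

We next solve the program asymptotically for mappings with equal constants.

**Theorem 2.3.** *Let $\mathcal P=\emptyset$ and $\theta_j=\theta/m$ for all $j$. Let $g>0$ be the unique root of*

$$\theta e^g\sinh(mg)=m\sinh g, \tag{2.8}$$

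*and put $r=e^{2g}$ and $\varepsilon=\log(1/\theta)$. Then:*

(a) *For the cyclic order and $n\ge m$, there are strict weights with $\Omega(c^n)=1+(r-1)r^{n-m}$.*

(b) *For every order of length $n$,*
$$\Omega^*(\pi)\le1+(\theta^{-2}-1)\frac{r^n-1}{r-1}.$$

(c) *We have $1/g\le1/\varepsilon+m/\sqrt{6\varepsilon}$.*

*Consequently, if $K$ spans an infinite-dimensional space, the best asymptotic convergence factor per evaluation over all prescribed orders is exactly $e^{-g}$, and the cyclic order attains it.*

*Proof.* Equation (2.8) is equivalent to

$$r\sum_{j=0}^{m-1}r^j\sum_{j=0}^{m-1}r^{-j}=m^2/\theta^2. \tag{2.9}$$

The left side increases from $m^2$ to $\infty$ on $[1,\infty)$, so the root exists and is unique.

(a) Choose $\alpha_k$ so that $c^k_{i_k}=r^k/(r+\dots+r^m)$. Then $|c^k|<1$ for $k<m$. For $k\ge m$ we have $|c^k|=r^{k-m}$, and (2.9) gives $\Lambda(c^k)=r|c^k|$. Hence (1.5) holds, the weights are strict, and $\Omega(c^n)$ has the stated value.

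(b) Put $w_j=br^j$, with $b$ chosen so that $\sum_{j=1}^mw_j=m/\theta$. Put

$$p_j=r^j\sum_{l=1}^j\big(r^{1-l}-b^2r^l\big)\qquad(0\le j\le m).$$

By (2.9), $p_m=0=p_0$. The summands decrease with $l$, so all $p_j\ge0$. Also $w_j^2+p_j=r(1+p_{j-1})$.

Let $c_{[1]}\ge\dots\ge c_{[m]}$ be the ordered entries of $c$, and define $\Phi(c)=\sum_j(1+p_{j-1})c_{[j]}$. The Cauchy–Schwarz inequality gives $\Lambda(c)\le\sum_jw_j^2c_{[j]}$. Only one entry changes at each step, so $c^k_{[j+1]}\le c^{k-1}_{[j]}$. By (1.5),

$$\Phi(c^k)=|c^k|+\sum_{j<m}p_jc^k_{[j+1]}\le1+\sum_j(w_j^2+p_j)c^{k-1}_{[j]}=1+r\Phi(c^{k-1}).$$

Thus $|c^n|\le\Phi(c^n)\le(r^n-1)/(r-1)$. Since $\Lambda(c)\le\theta^{-2}|c|$, (b) follows.

(c) From $\sinh g\ge g$ and $\sinh x\le xe^{x^2/6}$, we get $\varepsilon\le g+m^2g^2/6$. Solving this inequality for $1/g$ gives (c).

The last assertion follows from Theorems 2.1 and 2.2. $\square$

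**Remark 2.4.** For $m=1$, Theorems 2.2 and 2.3(b) recover the Picard bound $\theta^n$. Taking $C_1=\dots=C_m$, we see that a scheme which evaluates only the sum $F$ cannot guarantee a factor below $\theta$ per evaluation of $F$. This applies to the three-step scheme of [11].

Separate evaluation does better. For $m=2$, the optimal factor per sweep of $m$ evaluations is $\theta/(2-\theta)$. As $m\to\infty$, it tends to $e^{-G}$, where $\sinh G=G/\theta$, and $G\sim\sqrt{6(1-\theta)}$ as $\theta\to1$. Square-root acceleration thus occurs without any gradient structure.

In particular, suppose that every $F_j-\mu I$ is $(L-\mu)^{-1}$-cocoercive, with $0<\mu<L$ and $\kappa=L/\mu$. Then $\varepsilon\ge2/\kappa$. Asymptotically, at most $\kappa/2+m\sqrt{\kappa/12}$ evaluations reduce the error by the factor $e$. Evaluating the whole sum requires about $m\kappa/2$ for large $\kappa$.

We finally return to two operators. Let $F=T+A$, where $T$ is the gradient of an $h$-strongly convex, $L$-smooth function, $A$ is $B$-Lipschitz, and $0<B<h<L$. Then

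$$m=2,\qquad \mathcal P=\{1\},\qquad \theta_1=\frac{L-h}{L+h},\qquad \theta_2=\frac{2B}{L+h}.$$

In infinite dimension, the case $T=hI$ shows that $q$ evaluations of $A$ cannot guarantee a relative error below $(B/h)^q$. The next theorem gives the cost in evaluations of $T$ for every slower rate.

**Theorem 2.5.** *Let $K$ span an infinite-dimensional space. Fix $0<B<h$ and $0<d<\log(h/B)$. Among prescribed orders with at most $q$ evaluations of $A$ and with $e(\pi)\le e^{-dq}$, let $t(q,L)$ be the least number of evaluations of $T$. Then*

$$\lim_{L\to\infty}\liminf_{q\to\infty}\frac{t(q,L)}{q\sqrt L}=\lim_{L\to\infty}\limsup_{q\to\infty}\frac{t(q,L)}{q\sqrt L}=I(d):=\int_0^d\frac{ds}{\sqrt{h-B\cosh s}}.$$

*Proof.* For $c_1,c_2>0$, define $s$ by $e^s=c_1\theta_2/(c_2\theta_1)$. Direct calculation gives

$$\Lambda=\frac{c_1}{\theta_1(\theta_1+\theta_2e^s)},\qquad \Omega=1+4\Lambda\,\frac{Lh-B^2-(L-h)B\cosh s}{(L+h)^2}. \tag{2.10}$$

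On $\{\nu=0\}$ we have $Q_c=\Omega u^2+\Theta(w_1-\omega u)^2$, where

$$\omega=(\theta_1+\theta_2e^s)^{-1},\qquad \Theta=c_1\big(1+e^{-s}\theta_1/\theta_2\big).$$

Uniformly for bounded $s$, both $1-\omega$ and $c_1/\Theta$ are $O(1/L)$, and

$$\Omega=1+\frac{4c_1}{L}\big(h-B\cosh s+O(1/L)\big). \tag{2.11}$$

For a step on $T$ with weights $\alpha,\beta$, testing (1.4) at $w_1=\omega u$ gives the necessary condition

$$\big(\alpha+\tfrac12\beta(1-\omega)\big)^2\le(\alpha+\beta)\Omega. \tag{2.12}$$

When $\Omega>0$, the Cauchy–Schwarz inequality shows that (2.12) becomes sufficient if $\alpha+\beta$ is replaced by $\alpha+\beta-\beta^2/(4\Theta)$.

*Upper bound.* Fix $d'\in(d,\log(h/B))$ and $\delta\in(0,1)$, and let $L$ be large. One step on each mapping reaches $|c|=1$ and $s=-d'$.

For $|s|\le d'$, a step on $T$ with $\beta=c_1$ is admissible whenever

$$0\le\alpha/c_1\le2(1-\delta)\sqrt{(h-B\cosh s)/L}.$$

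It increases $s$ by $\log(1+\alpha/c_1)$. Hence $(1+o(1))\sqrt L\,I(d')/(1-\delta)$ such steps move $s$ from $-d'$ to $d'$.

One step on $A$ returns $s$ to $-d'$ if its weight is

$$\alpha=c_2(e^{2d'}-1)=\frac{4c_1}{L}\big(B\sinh d'+O(1/L)\big).$$

This satisfies (1.5), because $Be^{d'}<h$. Each such cycle multiplies $c$ by $e^{2d'}$. For large $q$, we have $\Omega\ge e^{2dq}$ after $q-1$ cycles. Let $q\to\infty$, then $L\to\infty$, and finally $\delta\to0$ and $d'\to d$.

*Lower bound.* By Theorem 2.2, any order counted in $t(q,L)$ has admissible weights with $\Omega(c^n)\ge\frac12e^{2dq}$.

Assume that $\theta_1\ge1/2$, and use the test point $u=1$, $w=(1/\theta_1,0)$. It gives $\Omega\le1+4c_1$. Through (1.4), it also gives $\alpha\le8(1+4c_1)$ for every step on $T$. Hence the steps on $T$ which begin with $c_1\ge L^2$ increase $\log c_1$ by at least $2dq-O_L(1)$ in total.

At the start of such a step, $\Omega\ge0$ implies $\Lambda\ge L^2-1$. So $c_2>0$, and (2.10) gives $\cosh s\le h/B+O(1/L)$. By (2.11) and (2.12), the step increases $s$ by at most

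$$\frac2{\sqrt L}\sqrt{(h-B\cosh s)_+}+O(1/L).$$

For $\delta>0$, put

$$\chi(s)=\big((h-B\cosh s)_++\delta\big)^{-1/2},\qquad I_\delta(x)=\int_0^x\chi(s)\,ds.$$

For large $L$, the integral of $\chi$ across one step is at most $2/\sqrt L$. The function $\chi$ is even and nondecreasing in $|s|$. A run of consecutive steps on $T$ that increases $s$ by $2x$ therefore has at least $\sqrt L\,I_\delta(x)$ steps.

There are at most $q+1$ runs, and $I_\delta$ is convex and increasing on $[0,\infty)$. Jensen's inequality gives, for large $q$,

$$t(q,L)\ge(q+1)\sqrt L\;I_\delta\Big(\frac{dq-O_L(1)}{q+1}\Big).$$

Let $q\to\infty$, $L\to\infty$ and $\delta\to0$, in this order. $\square$

**Remark 2.6.** In the limit of Theorem 2.5, reducing the error by the factor $e$ costs $1/d$ evaluations of $A$ and $\sqrt L\,I(d)/d$ evaluations of $T$. The second number increases strictly with $d$, so the two counts cannot both be minimal. It lies between $\sqrt{L/(h-B)}$ and $\sqrt2$ times that value.

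**Remark 2.7.** Fix strict weights with $\Omega(c^n)>1$, and let $G(u_0)$ be the output of Algorithm 1.4. For any sequence $\{y_l\}$ in $H$, (2.1) gives

$$\|y_{l+1}-u^*\|\le\Omega(c^n)^{-1/2}\|y_l-u^*\|+\|y_{l+1}-G(y_l)\|.$$

Thus $\|y_{l+1}-G(y_l)\|\to0$ implies $y_l\to u^*$. The restarted algorithm is therefore stable in the sense of Harder and Hicks [6].

**Remark 2.8.** Our exact results concern additive coupling, deterministic schemes and prescribed orders. We have not determined the minimax error for a general nonlinear coupling $N$, for a mapping $T$ known only to be strongly monotone and Lipschitz, or for adaptive or random orders.

## References

[1] W. Arveson, *Interpolation problems in nest algebras*, J. Funct. Anal. **20** (1975), 208–233.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] D. Davis, *SMART: The stochastic monotone aggregated root-finding algorithm*, arXiv:1601.00698.

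[4] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity **68** (2022), 101590.

[5] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program. **145** (2014), 451–482.

[6] A.M. Harder and T.L. Hicks, *Stability results for fixed point iteration procedures*, Math. Japonica **33** (1988), 693–706.

[7] U. Jang, S. Das Gupta and E.K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704.

[8] D. Kovalev and E. Borodich, *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, arXiv:2411.14601.

[9] G. Lan and Y. Ouyang, *Mirror-prox sliding methods for solving a class of monotone variational inequalities*, arXiv:2111.00996.

[10] E.C. Lance, *Some properties of nest algebras*, Proc. London Math. Soc. **19** (1969), 45–68.

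[11] Z. Liu and S.M. Kang, *Convergence and stability of three-step iteration schemes with errors for generalized nonlinear complementarity problems*, received July 31, 2007.

[12] A. Mokhtari, M. Gürbüzbalaban and A. Ribeiro, *Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate*, SIAM J. Optim. **28** (2018), 1420–1447.

[13] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.

[15] A. Taylor and Y. Drori, *An optimal gradient method for smooth strongly convex minimization*, Math. Program. **199** (2023), 557–594.

[16] W.M. van Bokhoven, *A class of linear complementarity problems is solvable in polynomial time*, Tech. Report, Technical University Eindhoven, 1980.

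[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29**, 2016.

[18] *Optimal oracle complexity of saddle-point problems with nonlinear coupling*, arXiv:2612.50851.
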